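# The Bayesian Regret of Independent Thompson Sampling in Combinatorial Gaussian Process Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

For the combinatorial volatile Gaussian process (GP) semi-bandit, Sandberg, Åkerblom and Haghir Chehreghani proved that Thompson sampling has Bayesian regret $\tilde O(\sqrt{T\gamma_{TK}})$, where $K$ is the super arm size and $\gamma_{TK}$ is the information gain. Their proof uses a joint posterior sample, whereas their experiments draw each base arm independently from its marginal. We determine how far the guarantee extends to this cheaper algorithm. If the marginal variances are multiplied by $v$, the guarantee holds for all kernels exactly when $v\ge K$. For every $v<K$, the regret can be linear while $\gamma_{TK}=O(\log^2T)$. We also give matching upper and lower bounds below this threshold. For $v=1$ and $K\ge2$, the worst-case regret is $\tilde\Theta(\min\{T,NT^{1-1/K}\})$ with $N$ base arms, and $\tilde\Theta(T^{1-1/K}+T^{(\nu+Kd)/(2\nu+Kd)})$ for a Matérn-$\nu$ prior in dimension $d$ with known offsets. In the latter rate, independent sampling multiplies the dimension by $K$.

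## 1 Introduction

In a combinatorial semi-bandit, an agent repeatedly selects a set of base arms, called a *super arm*, and observes the reward of each member. A route through a road network is the standard example. A GP prior lets the agent share information between similar base arms (Srinivas et al., 2012). If the available arms are *volatile*, meaning that they change between rounds, the model also covers contexts.

Thompson sampling (GP-TS) plays the best super arm under a function drawn from the posterior. Russo & Van Roy (2014) bounded its Bayesian regret, and Sandberg et al. (2025) extended the bound to infinite, volatile and combinatorial problems. These analyses, like that of Takeno & Iwazaki (2026), use the fact that the played and optimal arms have the same posterior law.

Joint sampling is expensive on a large network. Following Nuara et al. (2018), the navigation algorithm of Sandberg et al. (2025, Algorithm 2) therefore samples every edge independently. We call this rule *independent Thompson sampling* (GP-ITS). It performs best in their experiments, but it lacks the equality of laws, so their theorems do not cover it. Table 1 compares the two rules.

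**Table 1:** Bayesian regret for fixed $K\ge2$, up to logarithms. The middle column gives worst-case rates, and the other two give upper bounds.

| | GP-TS (Sandberg et al., 2025) | GP-ITS (this work) | GP-ITS with variances multiplied by $K$ (this work) |
|---|---|---|---|
| Any kernel | $\sqrt{T\gamma_{TK}}$ | $T$, even if $\gamma_{TK}=O(\log^2T)$ | $\sqrt{T\gamma_{TK}}$ |
| $N$ base arms | $\sqrt{NT}$ | $\min\{T,NT^{1-1/K}\}$ | $\sqrt{NT}$ |
| Matérn with offsets | $T^{\frac{\nu+d}{2\nu+d}}$ | $T^{1-1/K}+T^{\frac{\nu+Kd}{2\nu+Kd}}$ | $T^{\frac{\nu+d}{2\nu+d}}$ |
| RBF with offsets | $\sqrt T$ | $T^{1-1/K+o(1)}$ | $\sqrt T$ |

The closest earlier analysis is by Takemura & Ito (2019). They study the same rule for linear kernels and prove a frequentist upper bound, with a variance multiplier that grows with the dimension and the horizon. When every base arm has its own separate model, Thompson sampling can have frequentist regret exponential in $K$ (Wang & Chen, 2018; Zhang & Combes, 2021). Inflated Gaussian samples are analyzed in that setting by Perrault et al. (2020) and by Huang et al. (2026), who use a multiplier of order $K\log t$.

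It is also known that an inaccurate posterior can be harmful. Riquelme et al. (2018) observe this for diagonal approximations. Phan et al. (2019) construct approximations with small divergence and linear regret, and Fan & Glynn (2021) show that an underestimated variance can make the regret polynomial. Our lower bounds rest on the same mechanism of under-exploration, although at $v=1$ the model and all the marginals are exact. To our knowledge, no Bayesian regret rates were known for GP-ITS.

This work makes three contributions.

- We show that $K$ is the critical variance multiplier for the information gain bound.
- For every multiplier up to $K$, we find the worst-case regret rate for finite arm sets and for Matérn and RBF priors with offsets.
- We show that the regret exponent can be close to one on a single fixed network with two routes and zero prior mean.

## 2 Setup and Algorithms

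### 2.1 Problem formulation

Let $\mathcal A$ be the set of base arms, and let $f\sim\mathcal{GP}(\mu,k)$ with $k(a,a)\le1$. In round $t$, the agent sees a set $\mathcal A_t\subseteq\mathcal A$ of at most $n$ base arms and a nonempty family $\mathcal S_t\subseteq2^{\mathcal A_t}$ of super arms of size at most $K$. It selects $\mathbf a_t\in\mathcal S_t$. For every $a\in\mathbf a_t$, it observes $f(a)$ plus independent $\mathcal N(0,\varsigma^2)$ noise, where $\varsigma>0$.

The sets $(\mathcal A_t,\mathcal S_t)$ may depend on the past, but given the past they are independent of $f$. They are *static* if they are deterministic and do not change with $t$. The history $H_t$ consists of the past and the current sets. With $f(\mathbf a)=\sum_{a\in\mathbf a}f(a)$ and $\mathbf a_t^*\in\arg\max_{\mathbf a\in\mathcal S_t}f(\mathbf a)$, the Bayesian regret is
$$\mathrm{BR}(T)=\mathbb E\sum_{t\le T}\big(f(\mathbf a_t^*)-f(\mathbf a_t)\big).$$

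### 2.2 Independent Thompson sampling

Given $H_t$, the function $f$ is a GP with the usual posterior mean $\mu_{t-1}$ and standard deviation $\sigma_{t-1}$. GP-ITS with multiplier $v>0$ computes the indices
$$U_t(a)=\mu_{t-1}(a)+\sigma_{t-1}(a)W_{t,a},\qquad W_{t,a}\overset{\text{iid}}{\sim}\mathcal N(0,v).$$
It plays a maximizer of $\sum_{a\in\mathbf a}U_t(a)$ over $\mathcal S_t$, with ties broken in a fixed order. The case $v=1$ is the sampling rule in the experiments of Sandberg et al. (2025). Their implementation also rectifies the indices and approximates the posterior. We omit those two steps in order to isolate the effect of independence.

Our rates depend on
$$\kappa=\max\{1,K/v\}.$$
If $K$ base arms are perfectly correlated with variance $\sigma^2$, their sum has variance $K^2\sigma^2$, while the sum of their indices has variance $vK\sigma^2$. For $v\le K$, the ratio of the two is $\kappa$.

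Throughout, $T\ge2$. The constants $c,C>0$ may change between lines. They depend only on $K$, $v$, $\varsigma$ and, where a kernel is fixed, on that kernel. The notation $\tilde O,\tilde\Omega,\tilde\Theta$ hides such constants and powers of $\log(nT)$.

### 2.3 Information gain

Let $\gamma_m$ be the supremum of $\frac12\log\det(I+\varsigma^{-2}\Sigma)$ over the kernel matrices $\Sigma$ of $m$ base arms, with repetitions allowed. Every sequence of super arms satisfies
$$\sum_{t\le T}\sum_{a\in\mathbf a_t}\sigma_{t-1}^2(a)\le C_K\gamma_{TK},\qquad C_K=2(\lambda_K^*+\varsigma^2),\tag{1}$$
where $\lambda_K^*\le K$ is the largest eigenvalue of any posterior covariance matrix of at most $K$ arms (Nika et al., 2022, Lemma 3; Sandberg et al., 2025, Appendix A.3). For finite $\mathcal A$, the bound of Sandberg et al. for GP-TS is $O\big(1+\sqrt{C_KTK\gamma_{TK}\log(|\mathcal A|T)}\big)$.

## 3 Regret Analysis

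We first treat general kernels and finite arm sets, and then smooth kernels on infinite arm sets. All bounds concern GP-ITS, and the proofs are in Appendix A.

### 3.1 Finite case

A standard way to analyze randomized indices is to divide by the probability of an optimistic sample (Agrawal & Goyal, 2013). Here that probability is determined by the most underestimated member of the optimal super arm, while the agent may end up playing only its other members. The following lemma resolves this by charging each base arm according to its own estimation error.

**Lemma 1.** *Let $\mathcal S$ be a nonempty family of subsets of a finite set $A$, each of size at most $K$. For numbers $m_a\in\mathbb R$ and $s_a\ge0$, let*
$$F(w)=\max_{\mathbf a\in\mathcal S}\sum_{a\in\mathbf a}(m_a+s_aw_a),$$
*with maximizer $\mathbf a(w)$. Let $W$ have independent $\mathcal N(0,v)$ coordinates, and put $p(x)=\mathbb P(W_a\ge x)$ and $q_a=\mathbb P(a\in\mathbf a(W))$. Then, for all $z\in\mathbb R^A$ and $b\ge0$,*
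$$F(z)-\mathbb EF(W)\le\sum_{a\in\mathbf a(z)}s_a\left(b\min\Big\{1,\frac{q_a}{p(z_a)^K}\Big\}+\frac{\mathbb E(W_a-b)_+}{p(z_a)}\right).$$

We apply the lemma to the standardized errors $Z_a=(f(a)-\mu_{t-1}(a))/\sigma_{t-1}(a)$, with $Z_a=0$ if $\sigma_{t-1}(a)=0$. Let $z_0=2\sqrt{\log(nT)}$. A *cluster* is a set of base arms in which every pair satisfies $\operatorname{Var}(Z_a-Z_{a'}\mid H_t)\le z_0^{-4}$. For $\epsilon\in\mathcal E=\{2^{-j}:1\le j\le\lceil\log_2T\rceil\}$, define the *layer*
$$\mathcal A_t^\epsilon=\{a\in\mathcal A_t:\epsilon<\sigma_{t-1}(a)\le2\epsilon\}.$$

**Lemma 2.** *Suppose that, almost surely, every layer $\mathcal A_t^\epsilon$ splits into at most $P(\epsilon)\ge1$ clusters and $\sum_{t\le T}|\mathbf a_t\cap\mathcal A_t^\epsilon|\le Q(\epsilon)$. Then*
$$\mathrm{BR}(T)\le Cz_0^{v+2}\Big(1+\sum_{\epsilon\in\mathcal E}\epsilon\min\big\{T,\ (TP(\epsilon))^{1-1/\kappa}Q(\epsilon)^{1/\kappa}\big\}\Big).$$

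The number of clusters drops out exactly when $\kappa=1$. The first theorem shows that this is a true threshold.

**Theorem 1 (Critical multiplier).**

*(i) If $v\ge K$, then $\mathrm{BR}(T)=\tilde O(1+\sqrt{T\gamma_{TK}})$ on every instance.*

*(ii) If $v\ge2K$, then $\mathrm{BR}(T)\le\sqrt v\,\big(1+\sqrt{2C_KTK\gamma_{TK}\log(nT)}\big)$ on every instance.*

*(iii) If $v<K$, then for every large $T$ there is a static instance with a linear kernel, $|\mathcal A|\le T^C$ and $\gamma_{TK}\le C\log^2T$, on which $\mathrm{BR}(T)\ge cT$.*

The power of the logarithm in (i) grows with $v$. Part (ii) avoids this, and at $v=2K$ it exceeds the bound for GP-TS by a factor $O(\sqrt K)$. On the instances in (iii), GP-TS has regret $\tilde O(\sqrt T)$. Thus the uninflated rule keeps the information gain bound for $K=1$ and loses it for every $K\ge2$.

Below the threshold, the number of base arms takes the place of the information gain.

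**Theorem 2 (Finite regret rates).** *Let $v\le K$ and $N\ge2K$, and put*
$$R=T\,\min\{1,N^\kappa/T\}^{1/\max\{2,\kappa\}}.$$

*(i) Every instance with $|\mathcal A|=N$ has $\mathrm{BR}(T)=\tilde O(R)$.*

*(ii) Some static instance with $|\mathcal A|=N$ and prior means in $[0,1]$ has $\mathrm{BR}(T)\ge cR/\log^{3/2}T$.*

The worst-case regret is therefore nearly linear until $T=N^\kappa$. After that, it is of order $N^{\kappa/2}\sqrt T$ for $\kappa\le2$ and $NT^{1-1/\kappa}$ for $\kappa\ge2$. The hard instances in both theorems consist of disjoint routes between two vertices.

### 3.2 Infinite case

In the navigation problem, the reward of an edge is a known physical estimate plus an unknown smooth correction. We use a model of this form.

**Assumption 1.** *The base arms are $\mathcal A=[0,1]^d\times[-1,1]$, and $f(x,u)=g(x)+u$. The process $g$ is a centered GP with unit variance and a Matérn-$\nu$ kernel, $\nu>0$, or an RBF kernel.*

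We call $u$ the *offset*. Offering only zero offsets gives the usual zero-mean model. For $\nu>2$ and for the RBF kernel, the regularity assumption of Sandberg et al. (2025) holds after a translation of $\mathcal A$.

**Lemma 3.** *Under Assumption 1 with a Matérn-$\nu$ kernel, the following hold for every $\epsilon\in(0,1]$ and every sequence of super arms.*

*(i) In each round, the available arms with $\sigma_{t-1}(a)>\epsilon$ split into $\tilde O(\epsilon^{-d/\nu})$ clusters.*

*(ii) There are $\tilde O(\epsilon^{-2-d/\nu})$ pairs $(t,a)$ with $t\le T$, $a\in\mathbf a_t$ and $\sigma_{t-1}(a)>\epsilon$.*

*For the RBF kernel, both statements hold with any fixed $\nu>0$.*

**Theorem 3 (Infinite regret rates).** *Let Assumption 1 hold and let $v\le K$. Let $\mathrm{BR}^*(T)$ be the supremum of $\mathrm{BR}(T)$ over all processes of arm sets with $|\mathcal A_t|\le T$.*

*(i) For the Matérn-$\nu$ kernel,*
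$$\mathrm{BR}^*(T)=\tilde\Theta\Big(T^{1-1/\kappa}+T^{\frac{\nu+\kappa d}{2\nu+\kappa d}}\Big).$$

*(ii) For the RBF kernel, $\mathrm{BR}^*(T)=T^{1-1/\max\{2,\kappa\}+o(1)}$.*

*(iii) For the Matérn-$\nu$ kernel, if $\kappa'=(K-1)/v>1$, then arm sets with zero offsets can force regret $\tilde\Omega\big(T^{(\nu+\kappa'd)/(2\nu+\kappa'd)}\big)$.*

With the known bounds on the information gain (Vakili et al., 2021; Iwazaki, 2025), the guarantee for GP-TS has exponent $(\nu+d)/(2\nu+d)$. Part (i) replaces $d$ by $\kappa d$. For example, $\nu=5/2$, $d=3$, $K=10$ and $v=1$ give the exponent $13/14$ in place of $11/16$.

Part (iii) shows that this growth of the dimension does not depend on the offsets. We do not determine the exact exponent in the zero-mean model. Unlike the lower bounds of Section 3.1, those of Theorem 3 use arm sets that depend on past observations.

## 4 Navigation with Two Routes

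The preceding instances depend on $T$ and contain almost or exactly perfectly correlated arms. Neither feature is needed for a large regret exponent.

Suppose that two disjoint routes $\mathbf a$ and $\mathbf b$ are offered in every round. The prior has mean zero and a positive definite covariance matrix. Let $\mathbf f_{\mathbf b}=(f(b))_{b\in\mathbf b}$ and $\Delta=f(\mathbf a)-f(\mathbf b)$, and define
$$s_0^2=\operatorname{Var}\big(\mathbb E[\Delta\mid\mathbf f_{\mathbf b}]\big),\qquad s_1^2=\operatorname{Var}(\Delta\mid\mathbf f_{\mathbf b}),\qquad w=v\sum_{a\in\mathbf a}\operatorname{Var}(f(a)\mid\mathbf f_{\mathbf b}).$$

**Theorem 4 (A fixed instance).** *If $s_0>0$, then $\mathrm{BR}(T)\ge T^{\,1-w(s_0^{-2}+s_1^{-2})-o(1)}$ as $T\to\infty$.*

As an example, take two independent routes with $K$ edges of unit variance each. Suppose the entries of each route's covariance matrix have average $\rho$. Then $w=vK$ and $s_0^2=s_1^2=\rho K^2$, so the exponent is $1-2v/(\rho K)$. For $v=1$, $K=40$ and $\rho=1/2$, the regret is at least $T^{0.9-o(1)}$, while that of GP-TS is $\tilde O(\sqrt T)$.

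This regret comes from rare reward functions on which the agent never tries the better route. It is therefore consistent with good performance in a small number of short experiments.

## 5 Conclusion

The information gain bound for GP-TS extends to independent sampling if and only if the variances are multiplied by at least $K$. For smaller multipliers, we found the worst-case rates for finite arm sets and for Matérn and RBF priors with offsets. These rates treat $K$ as fixed, and we have not optimized their logarithmic factors.

## A Proofs

We repeatedly use the standard bounds on the normal tail $\bar\Phi$:
$$\frac{e^{-x^2/2}}{\sqrt{2\pi}\,(1+x)}\le\bar\Phi(x)\le e^{-x^2/2},\qquad x\ge0.\tag{2}$$
We also use $\mathbb E(W_a-b)_+\le\sqrt v\,e^{-b^2/(2v)}$ for $b\ge0$. The regret of each round is nonnegative, so lower bounds may discard any rounds and events.

### A.1 Finite case

**Proof of Lemma 1.** Write $\mathbf a(z)=\{a_1,\dots,a_r\}$ in an order with $z_{a_1}\le\dots\le z_{a_r}$. Let
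$$E_j=\{W_{a_i}\ge z_{a_i}\text{ for all }i\le j\},\qquad F_j=\mathbb E[F(W)\mid E_j].$$
Then $F_0=\mathbb EF(W)$. Evaluating the maximum at $\mathbf a(z)$ shows that $F_r\ge F(z)$.

Let $V$ have the law of $W$ given $E_j$. Form $V'$ by replacing coordinate $a_j$ with an independent $\mathcal N(0,v)$ variable. The coordinates of $V$ are independent, so $V'$ has the law of $W$ given $E_{j-1}$. Evaluating $F(V')$ at $\mathbf a(V)$ gives
$$F(V)-F(V')\le s_{a_j}(V_{a_j}-V'_{a_j})\,\mathbf 1\{a_j\in\mathbf a(V)\}.$$
The variable $V'_{a_j}$ is centered and independent of $V$, and $V_{a_j}\le b+(V_{a_j}-b)_+$. Hence
$$F_j-F_{j-1}\le s_{a_j}\left(b\,\mathbb P(a_j\in\mathbf a(W)\mid E_j)+\frac{\mathbb E(W_{a_j}-b)_+}{p(z_{a_j})}\right).$$
By the chosen order, $\mathbb P(E_j)\ge p(z_{a_j})^K$. The conditional probability is therefore at most $\min\{1,q_{a_j}/p(z_{a_j})^K\}$. Summing over $j$ proves the lemma. ∎

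**Proof of Lemma 2.** Condition on $H_t$, and use Lemma 1 with $m_a=\mu_{t-1}(a)$ and $s_a=\sigma_{t-1}(a)\le1$. Since $\mathbf a_t$ is conditionally independent of $f$, the conditional regret is
$$r_t=\mathbb EF(Z)-\mathbb EF(W)+\mathbb E\sum_{a\in\mathbf a_t}s_aW_a.\tag{3}$$
By (2), we can choose $b=Cz_0$ such that $\mathbb E(W_a-b)_+\le p(z_0)/(nT)$. Put $q_t^\epsilon=\sum_{a\in\mathcal A_t^\epsilon}q_a\le K$. Arms outside all layers have $s_a\le1/T$, so the last term of (3) is at most
$$\frac{Kb+1}{T}+2b\sum_{\epsilon\in\mathcal E}\epsilon\,q_t^\epsilon.\tag{4}$$

Choose a representative $a_J$ in each cluster $J$. Let $E$ be the event that $Z_a\le z_0$ for all $a\in\mathcal A_t$ and that $Z_a\le Z_{a_J}+1/z_0$ whenever $a\in J$. Then
$$\mathbb P(E^c)\le2ne^{-z_0^2/2}=\frac{2}{nT^2}.$$
By convexity, $\mathbb EF(W)\ge F(0)$, so $F(Z)-\mathbb EF(W)\le K\max_a|Z_a|$. As $\mathbb E\max_aZ_a^2\le n$, the Cauchy–Schwarz inequality shows that $E^c$ contributes at most $2K/T$ to (3).

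On $E$, Lemma 1 gives
$$F(Z)-\mathbb EF(W)\le\frac{K(b+1)}T+2b\sum_{\epsilon\in\mathcal E}\epsilon Y_\epsilon,\qquad Y_\epsilon=\sum_{a\in\mathbf a(Z)\cap\mathcal A_t^\epsilon}\min\{1,q_a\,p(Z_a)^{-K}\}\le K.$$
Let $q_J=\sum_{a\in J}q_a$. On $E$, every $a\in J$ has $(Z_a)_+^2\le(Z_{a_J})_+^2+3$. Using $\min\{1,y\}\le y^{1/\kappa}$, then $K/\kappa\le v$, and then (2), we get
$$\min\{1,q_a\,p(Z_a)^{-K}\}\le q_J^{1/\kappa}p(Z_a)^{-v}\le Cz_0^v\,q_J^{1/\kappa}\exp\big((Z_{a_J})_+^2/2\big).$$
Each cluster contributes at most $K$ terms to $Y_\epsilon$. A standard normal variable $G$ satisfies $\mathbb E[e^{G_+^2/2}\mathbf 1\{G\le z_0\}]\le z_0$. Summing over the clusters of the layer and applying Hölder's inequality gives
$$\mathbb E[Y_\epsilon\mathbf 1_E]\le Cz_0^{v+1}\sum_Jq_J^{1/\kappa}\le Cz_0^{v+1}P(\epsilon)^{1-1/\kappa}(q_t^\epsilon)^{1/\kappa}.$$
In (4), we have $q_t^\epsilon\le K\min\{1,(q_t^\epsilon)^{1/\kappa}\}$. Altogether,
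$$r_t\le Cz_0^{v+2}\Big(\frac1T+\sum_{\epsilon\in\mathcal E}\epsilon\min\big\{1,P(\epsilon)^{1-1/\kappa}(q_t^\epsilon)^{1/\kappa}\big\}\Big).$$
Now average over the histories. Since $\mathbb E\sum_tq_t^\epsilon\le Q(\epsilon)$, Jensen's inequality gives $\mathbb E\sum_t(q_t^\epsilon)^{1/\kappa}\le T^{1-1/\kappa}Q(\epsilon)^{1/\kappa}$. ∎

**Proof of Theorem 1.**

(i) Here $\kappa=1$. Singletons are clusters, and (1) allows $Q(\epsilon)=C_K\gamma_{TK}/\epsilon^2$. Each summand in Lemma 2 is then at most $\sqrt{C_KT\gamma_{TK}}$.

(ii) For any two super arms, the Cauchy–Schwarz inequality gives
$$\operatorname{Var}(f(\mathbf a)-f(\mathbf a')\mid H_t)\le2K\sum_{a\in\mathbf a\triangle\mathbf a'}s_a^2.$$
For $v\ge2K$, this is at most the variance of the difference of their total indices. Lemma 5(i) gives $\mathbb EF(Z)\le\mathbb EF(W)$. With $b=\sqrt{2v\log(nT)}$, equation (3) then yields $r_t\le\sqrt v/T+b\,\mathbb E\sum_{a\in\mathbf a_t}s_a$. Sum over $t$, and apply the Cauchy–Schwarz inequality and (1).

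(iii) Choose $\delta\in(0,1/2)$ with $\alpha=\kappa(1-2\delta)^2-1>0$. Put
$$M=\lceil(2T)^{1/\alpha}\rceil,\qquad D=\lceil4\delta^{-2}\log M\rceil,\qquad L=\sqrt{2\log M}.$$
There are unit vectors $u_1,\dots,u_M\in\mathbb R^D$ with pairwise inner products at most $\delta$. Indeed, by Hoeffding's inequality, a pair of normalized random sign vectors violates this with probability at most $M^{-2}$.

Offer disjoint routes $\mathbf a^0,\dots,\mathbf a^M$ of $K$ arms each. On $\mathbf a^0$, let $f$ equal the known constant $1-2\delta$. On $\mathbf a^i$, $i\ge1$, let $f=\langle u_i,\theta\rangle/L$ with $\theta\sim\mathcal N(0,I_D)$. The kernel is linear of rank at most $D$, so $\gamma_{TK}\le\frac D2\log(1+TK/\varsigma^2)\le C\log^2T$.

While only $\mathbf a^0$ has been played, the posterior equals the prior. The average index on route $i\ge1$ is then $\mathcal N(0,1/(\kappa L^2))$, and it reaches $1-2\delta$ with probability at most $M^{-1-\alpha}$. By a union bound, the agent plays $\mathbf a^0$ in all rounds with probability at least $1/2$. This event depends only on the variables $W_{t,a}$, so it is independent of $\theta$.

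The expected maximum of $M$ independent standard normal variables is $(1-o(1))L$. Lemma 5(i) therefore gives, for large $T$,
$$\mathbb E\max_i\langle u_i,\theta\rangle\ge\sqrt{1-\delta}\,(1-o(1))L\ge(1-\delta)L.$$
Hence $\mathrm{BR}(T)\ge\delta KT/2$. ∎

**Proof of Theorem 2.**

(i) An arm observed $j$ times has posterior variance at most $\varsigma^2/j$. We may thus take $P(\epsilon)=N$ and $Q(\epsilon)=N(1+\varsigma^2)/\epsilon^2$. With $x=N^\kappa/T$, each summand in Lemma 2 is at most
$$CT\min\{\epsilon,\ x^{1/\kappa}\epsilon^{1-2/\kappa}\}.$$
The minimum is at most $1$. For $\kappa\ge2$, it is at most $x^{1/\kappa}$. For $\kappa\le2$, it is at most $\sqrt x$, by the first term if $\epsilon\le\sqrt x$ and by the second otherwise.

(ii) Let $M=\min\{\lfloor N/K\rfloor-1,\lfloor T^{1/\kappa}\rfloor\}$, so that $M\ge c\min\{N,T^{1/\kappa}\}$. For a parameter $L\in[M,T^{1/\kappa}]$, put
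$$z=\sqrt{20+2\log L},\qquad m=\Big\lceil\frac{T}{2L^\kappa}\Big\rceil,\qquad\epsilon=\frac{\min\{1,\varsigma\}}{z\sqrt{Km}}.$$
Offer disjoint routes $\mathbf a^0,\dots,\mathbf a^M$ of $K$ arms each, and leave any remaining arms unused. Let $f=z\epsilon\le1$ on $\mathbf a^0$. For $i\ge1$, let $f=\epsilon\theta_i$ on $\mathbf a^i$, with independent standard normal $\theta_i$.

Let $E_i$ be the event that $z+1/z\le\theta_i\le z+2/z$ and $\theta_j\le z$ for all $j\ne i$. These events are disjoint. Since $Me^{-z^2/2}\le e^{-10}$, each has probability at least $c/(zL)$. On $E_i$, every round in which $\mathbf a^i$ is not played costs at least $K\epsilon/z$.

Draw the noise for each route in advance, and let $S_j$ be the total noise in the first $j$ plays of $\mathbf a^i$. By Kolmogorov's inequality, the event $E_i'=\{\max_{j\le m}|S_j|\le2\varsigma\sqrt{Km}\}$ has probability at least $3/4$. It is independent of $E_i$.

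Condition on values of $\theta$ and of the noise in $E_i\cap E_i'$. After $j<m$ plays of $\mathbf a^i$, the posterior mean of each of its arms is
$$\frac{\epsilon^2(jK\epsilon\theta_i+S_j)}{\varsigma^2+jK\epsilon^2}\le\epsilon\Big(\frac{\theta_i}{z^2}+\frac2z\Big)\le\frac{4\epsilon}z.$$
Its average index has variance at most $\epsilon^2/\kappa$, and must reach $z\epsilon$ for the route to be played. In each such round, this has probability at most
$$\exp\big(-\kappa(z-4/z)^2/2\big)\le e^{-6}L^{-\kappa}.$$
The number of plays of $\mathbf a^i$, truncated at $m$, therefore has mean at most $e^{-6}TL^{-\kappa}\le m/2$. By Markov's inequality, with probability at least $1/2$ the route is played at most $m-1\le T/2$ times. Since $m\le2T/L^\kappa$,
$$\mathrm{BR}(T)\ge M\cdot\frac c{zL}\cdot\frac38\cdot\frac T2\cdot\frac{K\epsilon}z\ge\frac{cML^{\kappa/2-1}\sqrt T}{z^3}.$$
Take $L=M$ if $\kappa\le2$ and $L=T^{1/\kappa}$ otherwise. In both cases $z^2\le C\log T$, which gives the claim. ∎

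### A.2 Infinite case

The next proof combines three known devices: a partition into small cells (Janz et al., 2020), a low-rank splitting of the kernel matrix (Vakili et al., 2021), and a count of the rounds with large variance (Cai et al., 2021).

**Proof of Lemma 3.** Offsets do not affect covariances. We use only that the spectral density satisfies $S(\omega)\le C(1+|\omega|)^{-2\nu-d}$. For the RBF kernel, this holds for every $\nu$.

Regard $L^2(S;\mathbb C)$ as a real Hilbert space, and let $\phi(x)=e^{i\omega\cdot x}$, so that $k(x,x')=\langle\phi(x),\phi(x')\rangle$. Split $[0,1]^d$ into at most $C\ell^{-d}$ cells of diameter at most $\ell\le1$. On a cell containing $x_0$, put $r=\lfloor\nu\rfloor$ and
$$\psi(x)=\mathbf 1\{|\omega|\le1/\ell\}\,e^{i\omega\cdot x_0}\sum_{j=0}^r\frac{(i\omega\cdot(x-x_0))^j}{j!}.$$
These vectors lie in a subspace $V$ of dimension at most $D=\binom{r+d}{d}$. Pointwise in $\omega$, we have $|\phi(x)-\psi(x)|\le\min\{1,\ell|\omega|\}^{r+1}$. As $r+1>\nu$, integration gives $\|\phi(x)-\psi(x)\|\le C\ell^\nu$.

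Choose $\ell$ so that this bound equals $\delta=c_1\epsilon z_0^{-2}$, for a small constant $c_1\le1/4$. There are then $\tilde O(\epsilon^{-d/\nu})$ cells, and we treat them one at a time.

(i) Let $\Gamma=(I+\varsigma^{-2}\sum_j\phi(x_j)\otimes\phi(x_j))^{-1/2}$, where the sum runs over all past observations. This operator is a contraction, and the posterior covariance is $\langle\Gamma\phi(x),\Gamma\phi(x')\rangle$. For $a=(x,u)$, the unit vectors $e_a=\Gamma\phi(x)/\sigma_{t-1}(a)$ satisfy $\operatorname{Var}(Z_a-Z_{a'}\mid H_t)=\|e_a-e_{a'}\|^2$.

If $x$ is in the cell and $\sigma_{t-1}(a)>\epsilon$, then $e_a$ is within $z_0^{-2}/4$ of its projection onto $\Gamma V$. The unit ball of $\Gamma V$ splits into $(Cz_0^2)^D$ sets of diameter at most $z_0^{-2}/2$. Grouping the arms by their projections gives at most that many clusters.

(ii) From each round in which an arm of the cell is played with $\sigma_{t-1}(a)>\epsilon$, select one such arm. Let $\Sigma$ be the kernel matrix of the $m\le T$ selected arms. Discarding all other observations can only increase their posterior variances. The chain rule for the determinant thus gives
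$$\log\det(I+\varsigma^{-2}\Sigma)\ge m\log(1+\epsilon^2/\varsigma^2)\ge\frac{m\epsilon^2}{1+\varsigma^2}.$$
Projecting onto $V$ and its orthogonal complement writes $\Sigma$ as a sum of two positive semidefinite matrices. The first has rank at most $D$ and trace at most $T$, and the second has trace at most $m\delta^2$. Hence
$$\log\det(I+\varsigma^{-2}\Sigma)\le D\log(1+T/\varsigma^2)+m\delta^2/\varsigma^2.$$
For small $c_1$, the two bounds give $m\le C\epsilon^{-2}\log T$. The cell contributes at most $Km$ pairs. ∎

For the lower bounds, the environment first forces observations until the posterior errors at separated points are almost independent. It then uses the offsets to imitate the routes of Theorem 2.

**Lemma 4.** *Let Assumption 1 hold and let $v\le K$. There is a constant $C_0$ with the following property. Let $x_0,\dots,x_M$, with $M\ge1$, have kernel matrix $\Sigma\succeq\lambda I$, where $0<\lambda\le1$. Let $z\ge C_0$, and put*
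$$\eta=e^{-z^2/2},\qquad m=\big\lceil C_0z^2\max\{1/\lambda,\ T\eta^\kappa\}\big\rceil.$$
*If $M\eta\le1$ and $(M+\lceil z^2\rceil)m\le T/2$, then some process of arm sets with $|\mathcal A_t|\le K(M+1)$ gives*
$$\mathrm{BR}(T)\ge\frac{c\,TM\eta}{z^2\sqrt m}.$$

**Proof.** Put $\epsilon=\varsigma/\sqrt m$. For large $C_0$, we have $z\epsilon\le1/8$ and $1/\lambda\le(z\epsilon)^{-2}$.

*The arm sets.* The first phase offers one singleton at a time. It forces $m$ observations at each $x_i$, $i\ge1$, and $\lceil z^2\rceil m$ observations at $x_0$. From then on, the posterior standard deviation is at most $\epsilon$ at every $x_i$ and at most $\epsilon/z$ at $x_0$.

At least $T/2$ rounds remain for the second phase. Let $\bar g_t$ be the posterior mean of $g$ before round $t$. If $\max_i|\bar g_t(x_i)|>1/2$, offer only $\{(x_0,0)\}$. Otherwise call the round *active*, and offer $\mathbf a^0,\dots,\mathbf a^M$. Here $\mathbf a^i$ consists of $K$ arms at $x_i$, with distinct offsets in $[-1,1]$ whose average is $-\bar g_t(x_i)+z\epsilon\mathbf 1\{i=0\}$. The posterior mean of $f(\mathbf a^i)/K$ is then $z\epsilon$ for $i=0$ and zero for $i\ge1$.

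*Many rounds are active.* Let $p_0=\mathbb P(\sup|g|\le1/4)$, which is positive by Lemma 5(ii). The probability that $|g(x_i)-\bar g_t(x_i)|>1/4$ for some $i$ is at most
$$2(M+1)e^{-1/(32\epsilon^2)}\le4M\eta^4\le4\eta^3\le p_0/4$$
for large $C_0$. So each round of the second phase is active with probability at least $3p_0/4$.

*The agent rarely explores.* In an active round, consider the average index of $\mathbf a^i$, $i\ge1$, minus that of $\mathbf a^0$. It has mean $-z\epsilon$ and variance at most $\epsilon^2(1+z^{-2})/\kappa$. Thus $\mathbf a^i$ is played with probability at most $e^{\kappa/2}\eta^\kappa$. The expected number of second-phase observations at $x_i$ is therefore at most $Ke^{\kappa/2}m/(C_0z^2)$.

Call $i\ge1$ *fresh* while it has at most $m/z^2$ such observations. Two applications of Markov's inequality show that, in any given round, fewer than $M/2$ indices are fresh with probability at most $2Ke^{\kappa/2}/C_0\le p_0/4$. Hence, with probability at least $p_0/2$, a round of the second phase is active and has at least $M/2$ fresh indices.

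*The regret of such a round.* Let $n_i$ be the number of observations at $x_i$. The posterior precision of $(g(x_i))_i$ is
$$\Sigma^{-1}+\varsigma^{-2}\operatorname{diag}(n_i)\preceq\operatorname{diag}(1/\lambda+n_i/\varsigma^2).$$
For fresh $i$, the entry on the right is at most $\epsilon^{-2}(1+2z^{-2})$. With $\epsilon'=\epsilon/(1+z^{-2})$, the posterior covariance of $(f(\mathbf a^i)/K)_i$ therefore dominates
$$\epsilon'^2\operatorname{diag}(\mathbf 1\{i\text{ is fresh}\}).\tag{5}$$
So this vector is distributed as the sum of its mean, independent variables $\epsilon'G_i$ on the fresh coordinates with $G_i\sim\mathcal N(0,1)$, and an independent centered Gaussian vector. By Jensen's inequality, removing the last summand can only lower the expected maximum.

The played super arm has posterior mean at most $Kz\epsilon=K\epsilon'(z+1/z)$. The conditional regret is thus at least
$$K\epsilon'\,\mathbb E\Big(\max_{i\text{ fresh}}G_i-z-\frac1z\Big)_+\ge\frac{K\epsilon'}z\,\mathbb P\Big(\max_{i\text{ fresh}}G_i\ge z+\frac2z\Big)\ge\frac{c\,\epsilon M\eta}{z^2}.$$
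The last step uses (2) and $M\eta\le1$. Summing over the second phase proves the lemma. ∎

**Proof of Theorem 3.** We may assume that $T$ is large.

(i) Put $h=2+\kappa d/\nu$. By Lemma 3, each summand in Lemma 2 is
$$\tilde O\big(\min\{T\epsilon,\ T^{1-1/\kappa}\epsilon^{1-h/\kappa}\}\big).$$
If $\kappa\ge h$, the minimum is at most $T^{1-1/\kappa}$. Otherwise it is largest at $\epsilon=T^{-1/h}$, where it equals $T^{1-1/h}=T^{(\nu+\kappa d)/(2\nu+\kappa d)}$. This proves the upper bound.

For the first term of the lower bound, apply Lemma 4 to two fixed points, with $M=1$ and $\eta=T^{-1/\kappa}$. Then $m=O(\log T)$, and the regret is $\tilde\Omega(T^{1-1/\kappa})$.

For the second term, take
$$\eta=T^{-d/(2\nu+\kappa d)},\qquad M=\lfloor1/(\eta\log^2T)\rfloor,\tag{6}$$
and place the points on a grid of spacing $\ell\asymp M^{-1/d}$. By Lemma 6, we may take
$$1/\lambda\le CM^{2\nu/d}\le C\eta^{-2\nu/d}=CT\eta^\kappa.$$
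Hence $m\le CT\eta^\kappa\log T$ and $(M+\lceil z^2\rceil)m\le CT/\log T$. Lemma 4 applies, and it gives regret $\tilde\Omega(T/\sqrt{T\eta^\kappa})=\tilde\Omega(T^{1-1/h})$.

(ii) The upper bound in (i) holds for the RBF kernel with every fixed $\nu$, which gives the upper bound here. The two-point construction again gives $\tilde\Omega(T^{1-1/\kappa})$. Lemma 4 with $M=1$ and $\eta=1/\log T$ gives $\tilde\Omega(\sqrt T)$.

(iii) We repeat the proof of Lemma 4, using one base arm of each super arm in place of the offsets. Define $\eta,z,M,m,\epsilon$ by (6) and Lemma 4, with $\kappa'$ in place of $\kappa$ and with $\lambda=c\ell^{2\nu}$ from Lemma 6.

Place $x_1,\dots,x_M$ on a grid of spacing $\ell\asymp M^{-1/d}$ in $[0,1/3]^d$. Let $X_i$ consist of $x_i$ and $K-2$ further points within distance $\ell/4$ of it. Take these so close to $x_i$ that $g(x)-g(x_i)$ has prior standard deviation at most $\epsilon/z^2$ for $x\in X_i$. Let $B=[2/3,1]^d$, and fix distinct points $y_-,y_+\in B$.

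*The arm sets.* The first phase forces $m$ observations at each $x_i$. It then forces observations at points of $B$ with posterior standard deviation above $\epsilon/z$, until no such point remains. This schedule is deterministic. By Lemma 3(ii), its second part takes $\tilde O(\epsilon^{-2-d/\nu})$ rounds, which is $o(T)$ because $\kappa'>1$.

A later round is active if $|\bar g_t|\le1/2$ on every $X_i$ and $\pm\bar g_t(y_\pm)\ge K$. In other rounds, offer only $\{y_+\}$. In an active round, offer $\mathbf a^0=\{y_0\}$ and $\mathbf a^i=X_i\cup\{y_i\}$ for $i\ge1$. By the intermediate value theorem, the points $y_0,\dots,y_M\in B$ can be chosen so that $f(\mathbf a^i)/(K-1)$ has posterior mean $z\epsilon\mathbf 1\{i=0\}$.

*Many rounds are active.* Let $p_0$ now be the probability that $|g|\le1/4$ on $[0,1/2]^d$ and $\pm g(y_\pm)\ge K+1$. It is positive by Lemma 5(ii), since the RKHS contains all smooth functions. Activity involves $O(M)$ points, each with posterior standard deviation at most $2\epsilon\le T^{-c}$. By a union bound, each round is again active with probability at least $3p_0/4$.

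*The agent rarely explores.* The total index of $\mathbf a^i$ minus that of $\mathbf a^0$, divided by $K-1$, has mean $-z\epsilon$. Its variance is at most
$$\frac{v\epsilon^2\big((K-1)(1+z^{-2})^2+2z^{-2}\big)}{(K-1)^2}\le\frac{\epsilon^2(1+5z^{-2})}{\kappa'}.$$
So $\mathbf a^i$ is played with probability at most $e^{5\kappa'/2}\eta^{\kappa'}$. Define freshness by the number of second-phase observations in $X_i$. For large $C_0$, the bound on the number of fresh indices holds as before.

*The regret of such a round.* Condition also on $g|_B$ and on all differences $g(x)-g(x_i)$ with $x\in X_i$. Every observation in $X_i$ is then equivalent to one at $x_i$. Moreover, $f(\mathbf a^i)/(K-1)$ equals $g(x_i)$ plus a known number for $i\ge1$. By Lemma 6, the conditional prior covariance of $(g(x_i))_i$ dominates $\lambda I$.

The precision calculation in Lemma 4 therefore gives (5) under this additional conditioning. Removing the conditioning can only increase the covariance, so (5) also holds given $H_t$ alone. The remaining steps are unchanged, with $K-1$ in place of $K$. They give regret at least $c\,TM\eta/(z^2\sqrt m)=\tilde\Omega\big(T^{(\nu+\kappa'd)/(2\nu+\kappa'd)}\big)$. ∎

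### A.3 Two routes

**Proof of Theorem 4.** Let $\Sigma=\operatorname{Cov}(\mathbf f_{\mathbf b})$ and $\mathbf c=\operatorname{Cov}(\mathbf f_{\mathbf b},\Delta)$. Then $s_0^2=\mathbf c^\top\Sigma^{-1}\mathbf c$, and
$$\Delta=\mathbf c^\top\Sigma^{-1}\mathbf f_{\mathbf b}+\xi,$$
where $\xi\sim\mathcal N(0,s_1^2)$ is independent of $\mathbf f_{\mathbf b}$. Draw the noise in advance, and let $\bar e_j$ be the average noise vector in the first $j$ plays of $\mathbf b$.

Fix $\delta>0$ and put $h=(1+\delta)\sqrt{2w\log T}$. For a large constant $C$, define
$$E=\Big\{\|\mathbf f_{\mathbf b}+h\mathbf c/s_0^2\|\le1,\quad\xi\ge h+C,\quad\sup_j\|\bar e_j\|\le C\Big\}.$$
On $E$, we have $\Delta\ge1$. The three conditions are independent, and the third has probability at least $1/2$ by the strong law of large numbers. The Gaussian densities give
$$\mathbb P(E)\ge\exp\Big(-\frac{h^2}2(s_0^{-2}+s_1^{-2})-O(h)\Big)=T^{-(1+\delta)^2w(s_0^{-2}+s_1^{-2})-o(1)}.$$

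Condition on values of $f$ and of the noise in $E$. In the first round, $\mathbf b$ is played with probability $1/2$. Suppose that it has been played $j\ge1$ times and that $\mathbf a$ has never been played. The total index of $\mathbf a$ minus that of $\mathbf b$ is then Gaussian, with mean
$$\mathbf c^\top(\Sigma+\varsigma^2I/j)^{-1}(\mathbf f_{\mathbf b}+\bar e_j)\le-r_jh+C',\qquad r_j=\frac{\mathbf c^\top(\Sigma+\varsigma^2I/j)^{-1}\mathbf c}{s_0^2}.$$
The constant $C'$ does not depend on $j$ or $T$. The numbers $r_j$ are positive and tend to $1$. The variance $w_j$ of this difference is deterministic and tends to $w$.

The probability of playing $\mathbf a$ next is at most $\pi_j=\bar\Phi((r_jh-C')/\sqrt{w_j})$. There is a $j_0$, independent of $T$, such that $\pi_j\le T^{-1-\delta}$ for all $j\ge j_0$ and all large $T$. Each of the finitely many earlier terms tends to zero. Hence $\sum_{j<T}\pi_j\to0$.

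For large $T$, the agent therefore plays $\mathbf b$ throughout with conditional probability at least $1/4$. This gives $\mathrm{BR}(T)\ge T\,\mathbb P(E)/4$. Letting $\delta\to0$ completes the proof. ∎

### A.4 Additional lemmas

The first lemma records two published results.

**Lemma 5.**

*(i) (Sudakov–Fernique; Adler & Taylor, 2007, Theorem 2.2.3.) Let $X$ and $Y$ be Gaussian vectors with equal means. If $\operatorname{Var}(X_i-X_j)\le\operatorname{Var}(Y_i-Y_j)$ for all $i,j$, then $\mathbb E\max_iX_i\le\mathbb E\max_iY_i$.*

*(ii) (van der Vaart & van Zanten, 2008, Lemma 5.1.) Let $g$ be a centered GP with continuous paths on $[0,1]^d$. For every $h$ in its reproducing kernel Hilbert space (RKHS) and every $\delta>0$, we have $\mathbb P(\sup|g-h|<\delta)>0$.*

The second is a standard bump function estimate.

**Lemma 6.** *Let $g$ have a Matérn-$\nu$ kernel, and let the points $x_i$ be at mutual distance at least $\ell$, where $\ell\le1$. The covariance of $(g(x_i))_i$ dominates $c\ell^{2\nu}I$. This remains true after conditioning on any values of $g$ at distance at least $\ell/2$ from all $x_i$, and on any differences $g(x)-g(x_i)$ with $|x-x_i|\le\ell/4$.*

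**Proof.** Fix a smooth function $\chi$ that equals $1$ for $|x|\le1/4$ and vanishes for $|x|\ge1/2$. For a vector $\beta$, let $h=\sum_i\beta_i\chi((\cdot-x_i)/\ell)$. The summands do not overlap, so $\|h\|_{H^s}^2\le C\ell^{d-2s}|\beta|^2$ for each integer $s\ge0$. Hölder's inequality on the Fourier side extends this to $s=\nu+d/2$. That Sobolev norm is equivalent to the Matérn RKHS norm on $\mathbb R^d$, so $\|h\|_k\le C\ell^{-\nu}|\beta|$.

Let $\Lambda g$ be any finite linear combination of the conditioning variables. Then $\Lambda h=0$, and the reproducing property gives
$$|\beta|^2=\sum_i\beta_ih(x_i)-\Lambda h\le\|h\|_k\operatorname{Var}\Big(\sum_i\beta_ig(x_i)-\Lambda g\Big)^{1/2}.$$
The infimum of this variance over $\Lambda$ is the conditional variance of $\sum_i\beta_ig(x_i)$. It is therefore at least $c\ell^{2\nu}|\beta|^2$. ∎
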